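# Optimal Zeroth-Order Methods for Convex-Concave Min-Max Problems: Random Reshuffling and Arbitrary Data Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many passes over the data are needed to solve a smooth convex-concave finite-sum problem from exact function values. Maheshwari, Chiu, Mazumdar, Sastry and Ratliff gave a random reshuffling method whose guarantee requires at least order $\epsilon^{-4}$ epochs. Under the same assumptions and per-epoch query budget, we show that $O(d+d\ell D^2/(\sqrt n\,\epsilon))$ epochs suffice for the full duality gap. Here $n$ is the number of components, $d$ the dimension, $\ell$ the smoothness constant and $D$ the diameter. A second algorithm attains this bound, up to logarithms, in every data order, including an adversarial one. We also prove a lower bound for all randomized algorithms, even those that choose their components freely. In an explicit parameter range it matches the first bound up to an absolute constant.

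## 1 Introduction

Learning problems with adversarial or strategic data often reduce to min-max problems whose losses can be evaluated but not differentiated. Such problems are usually solved in passes over a dataset. The order within a pass may be random, fixed by storage, or chosen by the agents who supply the data.

Maheshwari et al. [MCM+21, Theorem 4.1] analyzed zeroth-order optimistic gradient descent-ascent with random reshuffling (OGDA-RR). Their bound after $T$ epochs decays slightly more slowly than $T^{-1/4}$ and grows polynomially with $n$ and $d$. Extragradient with a full finite-difference gradient already improves this to $O(d\ell D^2/T)$, but gains nothing from the finite-sum structure. We find the optimal rate and show that, up to logarithms, it does not depend on the order of the data.

**Contributions.** We study

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}L(x,y),\qquad L=\frac1n\sum_{i=1}^nL_i, \tag{1}$$

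and write $\kappa:=\ell D^2/\epsilon$.

I) Under random reshuffling, a projection-based method reaches expected duality gap $\epsilon$ in $O(d+d\kappa/\sqrt n)$ epochs (Theorem 4.1).

II) In an arbitrary order, $\tilde O(d\min\{d,1+\kappa/\sqrt n\})$ epochs suffice with high probability (Theorem 4.2). Only the average $L$ has to be convex-concave, and one value per component per epoch is enough.

III) Every algorithm needs $\Omega(nd\min\{d,1+\kappa/\sqrt n\})$ values when $d\gtrsim1+\log n$, $G\ge\ell D$ and $\epsilon\lesssim GD/\sqrt n$, where $G$ is the Lipschitz constant (Theorem 5.1). For larger $n$, at most a factor of order $\sqrt{\log n}$ is lost.

In the table below, first-order methods are implemented with finite differences, and an epoch is $2n$ values.

| Result | Data order | Epochs |
|---|---|---|
| OGDA-RR [MCM+21] | reshuffled | $\mathrm{poly}(n,d)\,\epsilon^{-4}$ or more |
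| Shuffled variance reduction [MME+25] | reshuffled | $\tilde O(d+d\kappa^2)$ |
| Full extragradient [Nem04, SBDG21] | any | $O(d+d\kappa)$ |
| Variance reduction [AM22] | independent sampling | $O(d+d\kappa/\sqrt n)$ |
| **Theorem 4.1** | reshuffled | $O(d+d\kappa/\sqrt n)$ |
| **Theorem 4.2** | any | $\tilde O(d\min\{d,1+\kappa/\sqrt n\})$ |
| Lower bound [DDL+26] | unrestricted | $\Omega(\frac dn\min\{d,\sqrt\kappa\})$ |
| **Theorem 5.1** | unrestricted | $\Omega(d\min\{d,1+\kappa/\sqrt n\})$ |

## 2 Related Work

**Zeroth-Order Min-Max Methods.** With independent samples, two-point methods use $O(dG^2D^2/\epsilon^2)$ values [BSG20]. This is better than our bounds for $\epsilon\gg GD/\sqrt n$, a range in which we do not claim optimality. Smooth problems are treated in [SBDG21]. Applying finite differences to the method of Alacaoglu and Malitsky [AM22] gives our query count when independent sampling is available. Our upper bounds remove that requirement.

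**Shuffling and Variance Reduction.** First-order shuffling methods for min-max problems appear in [YLMJ22, DSM22, EVL24, CYK24]; see the survey [Emm27]. Medyakov et al. [MME+25] add variance reduction and ask whether shuffling can match independent sampling.

Our first algorithm adapts the inner and outer loops of Carmon, Jin, Sidford and Tian [CJST19]. Its analysis combines the swap coupling of [NJN19], also used in [MCM+21], with a permutation version of the second-moment argument of Feldman and Vondrák [FV18].

Our second algorithm uses accuracy certificates for cutting planes [NOR10]. Marsden et al. [MOSZ25] observed, for convex minimization, that cutting planes need an accurate gradient essentially only in the direction of the solution. We combine that observation with variance reduction and proximal steps.

**Lower Bounds.** Han, Xie and Zhang [HXZ24] prove first-order lower bounds for finite sums, which carry no factor $d$. For exact values of a single bilinear game, Dorn et al. [DDL+26, Theorem 5.1] prove $\Omega(d\min\{d,\sqrt\kappa\})$ and leave the sharp rate open. Like them, we treat a value as a linear measurement of a random matrix and append validation queries to repeated runs. Nearly square Gaussian matrices were used earlier as hard instances in [BHSW20]. Our argument rests on a convexity property of the complex log-determinant.

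## 3 Preliminaries

Let $\mathcal U=\mathcal X\times\mathcal Y\subset\mathbb R^{d_x}\times\mathbb R^{d_y}$ and $d=d_x+d_y$. We keep the hypotheses of [MCM+21].

**Assumption 3.1.**

(i) $\mathcal X$ and $\mathcal Y$ are compact and convex, and $\mathcal U$ has diameter $D>0$.

(ii) Each $L_i$ is $G$-Lipschitz and has an $\ell$-Lipschitz gradient on $\mathbb R^d$, where $G,\ell>0$.

(iii) Each $L_i$ is convex in $x$ and concave in $y$.

Put $J=\mathrm{diag}(I_{d_x},-I_{d_y})$, $F_i=J\nabla L_i$ and $F=J\nabla L$. These operators are monotone. We measure error by

$$\mathrm{Gap}(x,y):=\max_{y'\in\mathcal Y}L(x,y')-\min_{x'\in\mathcal X}L(x',y).$$

The criterion in [MCM+21] is $\Delta(x,y):=L(x,y^\star)-L(x^\star,y)$, for a saddle point $(x^\star,y^\star)$. Clearly $\Delta\le\mathrm{Gap}$. We prove upper bounds for $\mathrm{Gap}$ and the lower bound for $\Delta$, so all results hold for both.

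The function $\mathrm{Gap}$ is $2G$-Lipschitz. For $z_k\in\mathcal U$ and probability weights $\xi_k$, convex-concavity of $L$ gives

$$\mathrm{Gap}\Big(\sum_k\xi_kz_k\Big)\le\max_{u\in\mathcal U}\sum_k\xi_k\langle F(z_k),z_k-u\rangle. \tag{2}$$

**Definition 3.1 (Epoch).** An epoch visits every index once. A visit to $i$ may request at most two exact values of $L_i$. Under *random reshuffling*, the orders of the epochs are independent uniform permutations.

OGDA-RR likewise uses $2n$ values per epoch, at points that may lie slightly outside $\mathcal U$.

## 4 Algorithms and Performance

### 4.1 Anchored Zeroth-Order Gradient Estimates

For $h>0$ let $\partial^h_vL_i(z):=(L_i(z+hv)-L_i(z))/h$. This differs from $\langle\nabla L_i(z),v\rangle$ by at most $\ell h\|v\|^2/2$.

The *table* at an anchor $w$ consists of the vectors $\hat\nabla_i:=(\partial^h_{e_j}L_i(w))_{j\le d}$ and their mean $\hat\nabla$. It costs $d$ epochs in any order. For $v$ uniform on $\{\pm1\}^d$, define

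$$\hat F_i(z;v):=J\Big(\hat\nabla+\big(\partial_v^hL_i(z)-\langle\hat\nabla_i,v\rangle\big)v\Big),\qquad H_i(z;v):=Jvv^\top\big(\nabla L_i(z)-\nabla L_i(w)\big).$$

One visit computes $\hat F_i(z;v)$. Adding the finite-difference errors gives

$$\|\hat F_i(z;v)-F(w)-H_i(z;v)\|\le\tfrac12\sqrt d\,\ell h+d^{3/2}\ell h\le\omega:=2d^{3/2}\ell h. \tag{3}$$

We have $H_i(w;v)=0$. Since $\mathbb E\,vv^\top=I$ and $\|v\|^2=d$,

$$\mathbb E_vH_i(z;v)=H_i(z):=F_i(z)-F_i(w),\qquad \mathbb E_v\|H_i(z;v)-H_i(z';v)\|^2\le d\ell^2\|z-z'\|^2. \tag{4}$$

Every evaluation of $\hat F_i$ below uses a fresh $v$.

### 4.2 Variance Reduction with Random Reshuffling

Set $\alpha=8\ell/\sqrt n$, $m=\lceil n/2\rceil$, $N=md$, $\eta=1/(\alpha N)$, and

$$\mathrm{Step}_w(z,g):=\mathrm{Proj}_{\mathcal U}\Big(\frac{z+\eta\alpha w-\eta g}{1+\eta\alpha}\Big).$$

**Algorithm 1.** Choose $w_1\in\mathcal U$. For stages $s=1,\dots,S$, with $w=w_s$:

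1. Build the table at $w$. Set $z_1=\mathrm{Step}_w(w,J\hat\nabla)$ and $k=1$.
2. Repeat the following pair of epochs $d$ times.
   - *Descent epoch.* At each of the first $m$ visits, to component $i$ say, set $z_{k+1}=\mathrm{Step}_w(z_k,\hat F_i(z_k;v))$ and increase $k$. Skip the other visits.
   - *Correction epoch.* For each $i$, draw $z$ independently and uniformly from the $m$ iterates queried in the preceding descent epoch. Record $\hat F_i(z;v)$.
3. Let $g$ be the mean of the $nd$ recorded vectors. Set $w_{s+1}=\mathrm{Proj}_{\mathcal U}(w-g/(6\alpha))$ and $\bar z_s=\frac1N\sum_{k=1}^Nz_k$.

**Output:** $\tilde u=\frac1S\sum_s\bar z_s$.

**Theorem 4.1.** *Under Assumption 3.1 and random reshuffling, Algorithm 1 uses $T=3dS$ epochs and satisfies*

$$\mathbb E\,\mathrm{Gap}(\tilde u)\le\frac{96\,d\,\ell D^2}{\sqrt n\,T}+3\sqrt n\,d^2(G+\ell D)h.$$

*In particular, if $h\le\epsilon/(6\sqrt n\,d^2(G+\ell D))$, then $\mathbb E\,\mathrm{Gap}(\tilde u)\le\epsilon$ after*

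$$T=3d\left\lceil\frac{64\,\ell D^2}{\sqrt n\,\epsilon}\right\rceil\ \text{epochs}.$$

*Remark.* Unlike OGDA-RR, the method stores $O(nd)$ numbers. The proof is in Appendix A. Its main step shows that the conditional bias caused by reshuffling has root mean square only $O(\ell/\sqrt n)$ times that of the distance to the anchor.

### 4.3 Arbitrary Data Orders

The next algorithm fixes all queries of an epoch before the epoch begins. Its output is therefore the same in every order, even one chosen adaptively by an adversary.

**Procedure Cut.** Given $\tau\in(0,1)$, let $K=\lceil3d\log(1/\tau)\rceil$ and $P_0=\mathcal U$. For $k=1,\dots,K$, let $z_k$ be the centroid of $P_{k-1}$, obtain a vector $g_k$, and put

$$P_k=\{u\in P_{k-1}:\langle g_k,u-z_k\rangle\le0\}.$$

Return $\sum_k\xi_kz_k$, where the probability vector $\xi$ minimizes $\max_{u\in\mathcal U}\sum_k\xi_k\langle g_k,z_k-u\rangle$. Centroids and volumes are taken in the affine hull of $\mathcal U$.

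For an integer $t\ge1$, define

$$\lambda=\frac{20t\ell}{\sqrt n}+\frac{\epsilon}{D^2},\qquad S=\Big\lceil\frac{\lambda D^2}\epsilon\Big\rceil,\qquad\rho=\frac{\epsilon}{2\lambda D+4G},$$

$$B=G+d\ell D+2\lambda D,\qquad\tau=\frac{\lambda\rho^2}{8BD},\qquad R=\Big\lceil\log_5\frac{2D^2}{\rho^2}\Big\rceil.$$

Given $\delta\in(0,1)$, take the least $t$ with $SRKe^{-t}\le\delta$. Take $h$ so that $\omega\le\tau B$.

**Algorithm 2.** Choose $c_1\in\mathcal U$. For $s=1,\dots,S$:

1. Set $w=c_s$.
2. Repeat $R$ times: build the table at $w$, then replace $w$ by the output of Cut run with
$$g_k=\frac1n\sum_{i=1}^n\hat F_i(z_k;v_{k,i})+\lambda(z_k-c_s).$$
The directions $v_{k,i}$ are independent, and each $g_k$ costs one epoch.
3. Set $c_{s+1}=w$.

**Output:** $\tilde u=\frac1S\sum_sc_{s+1}$.

**Theorem 4.2.** *Suppose that Assumption 3.1(i)–(ii) holds and that $L$ is convex-concave. Let $\Lambda=\log\big(\frac d\delta(2+\frac{GD+\ell D^2}\epsilon)\big)$. For arbitrary epoch orders, Algorithm 2 achieves $\mathrm{Gap}(\tilde u)\le\epsilon$ with probability at least $1-\delta$, using*

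$$T=O\Big(d\Lambda^2+\frac{d\,\ell D^2}{\sqrt n\,\epsilon}\Lambda^3\Big)\ \text{epochs}.$$

*Alternatively, one call to Cut with full finite-difference gradients achieves gap at most $\epsilon$ in $O(d^2\Lambda)$ epochs.*

*Remark.* The last statement is the classical cutting-plane bound, included to cover high accuracy. Splitting each epoch in two gives the same results with one value per visit. The theorem bounds queries, not the cost of computing centroids. The proof is in Appendix B.

## 5 A Matching Lower Bound

An algorithm may now request $L_i(u)$ for any $i\in[n]$ and any $u\in\mathbb R^d$. Its queries and its feasible output are measurable functions of a random seed and the earlier answers.

**Theorem 5.1.** *There are absolute constants $c,d_0>0$ with the following property. Let $n\ge1$, $d\ge d_0$, $\min\{d_x,d_y\}\ge d/3$ and $\nu=1+(\log n)/d$. Let $G\ge\ell D$ and $0<\epsilon\le cGD/\sqrt{n\nu}$. Let $\mathcal X$ and $\mathcal Y$ be centered balls of radius $D/\sqrt8$.*

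*Suppose that an algorithm makes at most $Q$ queries. Suppose also that, for every instance satisfying Assumption 3.1 and every saddle point of it, the output has $\Delta\le\epsilon$ with probability at least $2/3$. Then*

$$Q\ge c\,nd\,\min\Big\{d,\ 1+\frac{\ell D^2}{\sqrt{n\nu}\,\epsilon}\Big\}.$$

The proof is in Appendix C.

*Remark.* Assume in addition that $d\ge\log n$ and $\kappa\le d\sqrt n$. Then Theorems 4.1 and 5.1, with Markov's inequality, show that the optimal number of queries is

$$\Theta\big(nd+\sqrt n\,d\,\ell D^2/\epsilon\big).$$

Without these two extra conditions, Theorem 4.2 matches Theorem 5.1 up to logarithms.

## 6 Conclusion

In the range of Theorem 5.1, problem (1) takes $\tilde\Theta(d\min\{d,1+\kappa/\sqrt n\})$ epochs of function values. This holds whether the components are chosen freely, reshuffled, or ordered by an adversary. We have not determined the complexity for $G\ll\ell D$ or for very unequal block dimensions. We also do not know whether adversarial orders force any of the logarithms in Theorem 4.2.

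## A Results for the Proof of Theorem 4.1

### A.1 Lemmas for Theorem 4.1

Write $\theta=\ell/\sqrt n$. The parameters satisfy

$$\alpha=8\theta,\qquad d\ell^2/N\le2\theta^2,\qquad\eta d\ell^2\le\theta/4. \tag{5}$$

Fix the anchor $w$. This subsection studies an *ideal stage*, in which $J\hat\nabla$ is replaced by $F(w)$ and $\hat F_i(z;v)$ by $F(w)+H_i(z;v)$. Finite differences are restored in Section A.2.

**Lemma A.1.** *Let $\Phi_i(z;v)=\mathrm{Step}_w(z,F(w)+H_i(z;v))$. For all $i,z,z'$,*

$$\mathbb E_v\|\Phi_i(z;v)-\Phi_i(z';v)\|^2\le\|z-z'\|^2.$$

*Proof.* By nonexpansiveness of the projection and (4), the left side is at most

$$(1+\eta\alpha)^{-2}\Big((1+\eta^2d\ell^2)\|z-z'\|^2-2\eta\langle F_i(z)-F_i(z'),z-z'\rangle\Big).$$

The inner product is nonnegative, and $\eta d\ell^2\le\alpha$. ∎

Let $i_k,v_k$ be the index and direction used at $z_k$ in a descent epoch. Let $\mathcal F_k$ be generated by $(i_j,v_j)_{j<k}$. With $H=\frac1n\sum_iH_i$, put

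$$q_k=H_{i_k}(z_k;v_k),\quad E_k=q_k-H(z_k),\quad b_k=\mathbb E[E_k\mid\mathcal F_k],\quad V=\frac1N\sum_{k=1}^N\|z_k-w\|^2.$$

**Lemma A.2.** $\frac1N\sum_{k=1}^N\mathbb E\|b_k\|^2\le9\theta^2\,\mathbb EV$.

*Proof.* Fix one descent epoch with permutation $\sigma$. Relabel its queried iterates $z^{(0)},\dots,z^{(m-1)}$, so that component $\sigma_a$ is queried at $z^{(a-1)}$. Relabel the biases in the same way. Put $\rho_p=\|z^{(p)}-w\|_{L^2}$ and $\bar\rho^2=\frac1m\sum_p\rho_p^2$.

We have $b^{(0)}=0$. Fix $1\le p\le m-1$, so that $p\le n-p$, and write $z=z^{(p)}$. For a transposition $\tau=(a\ c)$ with $a\le p<c$, let $X_\tau=H_{\sigma_c}(z)-H_{\sigma_a}(z)$. The next index is uniform among the unvisited ones, so

$$b^{(p)}=\frac1{n-p}\sum_{c>p}H_{\sigma_c}(z)-H(z)=\frac pn\operatorname{avg}_\tau X_\tau.$$

Let $U_\tau$ act on random vectors by replacing $\sigma$ with $\sigma\circ\tau$. It leaves all other randomness unchanged, with directions attached to positions. Since $\sigma$ is uniform and independent of that randomness, $U_\tau$ is an isometric involution of $L^2$. Hence $A_\tau=(I-U_\tau)/2$ is an orthogonal projection. These projections commute for disjoint transpositions.

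Put $\beta_\tau=\|z-U_\tau z\|_{L^2}$ and $\bar\beta=\operatorname{avg}_\tau\beta_\tau$. Each $H_i$ is $\ell$-Lipschitz and vanishes at $w$. The map $U_\tau$ exchanges the two indices in $X_\tau$, while $U_{\tau'}$ fixes them if $\tau'$ is disjoint from $\tau$. For such $\tau,\tau'$ it follows that

$$\|X_\tau\|_{L^2}\le2\ell\rho_p,\qquad\|X_\tau-A_\tau X_\tau\|_{L^2}\le\ell\beta_\tau,\qquad\|A_{\tau'}X_\tau\|_{L^2}\le\ell\beta_{\tau'},$$

and therefore

$$\langle A_\tau X_\tau,A_{\tau'}X_{\tau'}\rangle_{L^2}=\langle A_{\tau'}X_\tau,A_\tau X_{\tau'}\rangle_{L^2}\le\ell^2\beta_\tau\beta_{\tau'}.$$

The fraction of ordered pairs that are not disjoint is at most $\frac1p+\frac1{n-p}=\frac n{p(n-p)}$. Thus

$$\|\operatorname{avg}_\tau A_\tau X_\tau\|_{L^2}^2\le\ell^2\bar\beta^2+\frac{4n\ell^2\rho_p^2}{p(n-p)}.$$

Adding back $\operatorname{avg}_\tau(X_\tau-A_\tau X_\tau)$ and using $p\le n-p$ gives

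$$\|b^{(p)}\|_{L^2}\le2\ell\,\frac pn\,\bar\beta+2\theta\rho_p.$$

It remains to bound $\bar\beta$. The runs with $\sigma$ and $\sigma\circ(a\ c)$ agree up to $z^{(a-1)}$. By (4), step $a$ separates them by at most $2\eta\sqrt d\,\ell\rho_{a-1}$ in $L^2$. Steps $a+1,\dots,p$ use the same components in both runs. Lemma A.1, applied conditionally on $\sigma$, shows that these steps do not increase the separation. As $pm\le n^2/4$,

$$\frac pn\bar\beta\le\frac{2\eta\sqrt d\,\ell}n\sum_{a=0}^{p-1}\rho_a\le\frac{2\eta\sqrt d\,\ell\sqrt{pm}}n\,\bar\rho\le\eta\sqrt d\,\ell\bar\rho.$$

By (5), $\|b^{(p)}\|_{L^2}\le\theta\bar\rho+2\theta\rho_p$. The root mean square over $p$ is therefore at most $3\theta\bar\rho$. Square and average over the $d$ descent epochs. ∎

Now define

$$\Psi(u)=\frac1N\sum_{k=1}^N\langle F(z_k),z_k-u\rangle,\quad M=\max_{u\in\mathcal U}\{\Psi(u)-2\alpha\|u-w\|^2\},\quad\zeta=g-\frac1N\sum_{k=1}^NF(z_k).$$

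**Lemma A.3.** $\mathbb E\zeta=0$ *and* $\mathbb E\big[M+\|\zeta\|^2/(2\alpha)\big]\le0$.

*Proof.* Condition on all descent epochs. The $nd$ recorded vectors are then independent, and their mean has expectation $\frac1N\sum_kF(z_k)$. So $\mathbb E\zeta=0$, and (4) gives

$$\mathbb E\|\zeta\|^2\le\frac{d\ell^2}{nd}\,\mathbb EV=\theta^2\,\mathbb EV.$$

Put $z_0=w$, $q_0=0$ and $f(u)=\langle F(w),u\rangle+\frac\alpha2\|u-w\|^2$. The point $z_{k+1}$ minimizes $\langle q_k,\cdot\rangle+f+\frac1{2\eta}\|\cdot-z_k\|^2$ over $\mathcal U$. Strong convexity and Young's inequality give, for $u\in\mathcal U$,

$$\langle q_k,z_k-u\rangle+f(z_{k+1})-f(u)\le\frac{\|z_k-u\|^2-\|z_{k+1}-u\|^2}{2\eta}+\frac\eta2\|q_k\|^2.$$

Sum over $0\le k<N$, add $\langle q_N,z_N-u\rangle\le\frac1{2\eta}\|z_N-u\|^2+\frac\eta2\|q_N\|^2$, and divide by $N$. With $\bar E=\frac1N\sum_kE_k$ and $1/(\eta N)=\alpha$, the result is

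$$\Psi(u)\le\alpha\|u-w\|^2-\frac\alpha2V+\frac\eta{2N}\sum_k\|q_k\|^2-\frac1N\sum_k\langle E_k,z_k-w\rangle+\langle\bar E,u-w\rangle.$$

The last term is at most $\alpha\|u-w\|^2+\|\bar E\|^2/(4\alpha)$. We bound the three random error terms as follows.

- By (4) and (5), $\frac\eta{2N}\sum_k\mathbb E\|q_k\|^2\le\frac\theta8\mathbb EV$.
- Since $z_k$ is $\mathcal F_k$-measurable, Lemma A.2 and Cauchy–Schwarz give $\big|\frac1N\sum_k\mathbb E\langle E_k,z_k-w\rangle\big|\le3\theta\,\mathbb EV$.
- The vectors $E_k-b_k=q_k-\mathbb E[q_k\mid\mathcal F_k]$ are martingale differences. Hence $\mathbb E\|\bar E\|^2\le2(9\theta^2+d\ell^2/N)\mathbb EV\le22\theta^2\mathbb EV$.

With $\alpha=8\theta$, these bounds give

$$\mathbb E\Big[M+\frac{\|\zeta\|^2}{2\alpha}\Big]\le\Big(-4+\frac18+3+\frac{22}{32}+\frac1{16}\Big)\theta\,\mathbb EV\le0.\qquad∎$$

### A.2 Proof of Theorem 4.1

Couple each actual stage with the ideal stage that has the same anchor $w=w_s$ and the same random choices. Primes denote the actual inner iterates and the actual mean $g'$. By (3) and Lemma A.1, each step increases the $L^2$ distance between the runs by at most $\eta\omega$. Using (4) for the correction epochs, we get

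$$\|z_k'-z_k\|_{L^2}\le N\eta\omega=\frac\omega\alpha,\qquad\|g'-g\|_{L^2}\le\omega+\frac{\sqrt d\,\ell\omega}\alpha=\omega\Big(1+\frac{\sqrt{nd}}8\Big). \tag{6}$$

Let $w^+=\mathrm{Proj}_{\mathcal U}(w-g/(6\alpha))$. For $u\in\mathcal U$, write

$$\Psi(u)=\Psi(w^+)+\langle g,w^+-u\rangle-\langle\zeta,w^+-w\rangle+\langle\zeta,u-w\rangle.$$

The definition of $M$, the projection inequality and Young's inequality give, respectively,

$$\begin{aligned}
\Psi(w^+)&\le M+2\alpha\|w^+-w\|^2,\\
\langle g,w^+-u\rangle&\le3\alpha\big(\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2\big),\\
-\langle\zeta,w^+-w\rangle&\le\alpha\|w^+-w\|^2+\|\zeta\|^2/(4\alpha).
\end{aligned}$$

Also $\|w_{s+1}-w^+\|\le\|g'-g\|/(6\alpha)$. Restoring stage subscripts, we obtain

$$\Psi_s(u)\le3\alpha\big(\|w_s-u\|^2-\|w_{s+1}-u\|^2\big)+M_s+\frac{\|\zeta_s\|^2}{4\alpha}+\langle\zeta_s,u-w_s\rangle+D\|g_s'-g_s\|.$$

Moreover,

$$\sum_s\langle\zeta_s,u-w_s\rangle\le\sum_s\langle\zeta_s,w_1-w_s\rangle+\alpha D^2+\frac1{4\alpha}\Big\|\sum_s\zeta_s\Big\|^2.$$

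The $\zeta_s$ are martingale differences. So the first sum on the right has mean zero, and $\mathbb E\|\sum_s\zeta_s\|^2=\sum_s\mathbb E\|\zeta_s\|^2$. Lemma A.3 and (6) now give

$$\mathbb E\max_{u\in\mathcal U}\frac1S\sum_s\Psi_s(u)\le\frac{4\alpha D^2}S+D\omega\Big(1+\frac{\sqrt{nd}}8\Big).$$

By (2), this bounds the expected gap of the mean of all ideal iterates. By (6), passing to $\tilde u$ adds at most $2G\omega/\alpha$. The terms containing $\omega$ total at most $3\sqrt n\,d^2(G+\ell D)h$. Finally, $4\alpha D^2/S=96d\ell D^2/(\sqrt nT)$. ∎

## B Results for the Proof of Theorem 4.2

### B.1 Lemmas for Theorem 4.2

The first lemma is a standard accuracy certificate.

**Lemma B.1.** *For any vectors $g_k$, the weights chosen by Cut satisfy*

$$\max_{u\in\mathcal U}\sum_k\xi_k\langle g_k,z_k-u\rangle\le\tau D\max_k\|g_k\|.$$

*Proof.* If some $\langle g_k,\cdot\rangle$ is constant on $\mathcal U$, the point mass at $k$ gives the value zero. Otherwise we use Grünbaum's theorem [Grü60]: a halfspace through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Thus

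$$\mathrm{vol}\,P_K\le(1-1/e)^K\,\mathrm{vol}\,\mathcal U<\tau^d\,\mathrm{vol}\,\mathcal U.$$

For each $u\in\mathcal U$, the set $u+\tau(\mathcal U-u)$ is therefore not contained in $P_K$. So there are $k$ and $u'\in\mathcal U$ with $\langle g_k,u+\tau(u'-u)-z_k\rangle>0$. This implies $\langle g_k,z_k-u\rangle\le\tau D\|g_k\|$. Hence

$$\max_u\min_\xi\sum_k\xi_k\langle g_k,z_k-u\rangle\le\tau D\max_k\|g_k\|,$$

and the minimax theorem exchanges the maximum and the minimum. ∎

**Lemma B.2.** *Fix $w,z,z^\star\in\mathcal U$, and let $v_1,\dots,v_n$ be independent. With probability at least $1-e^{-t}$,*

$$\Big\langle F(z)-\frac1n\sum_i\hat F_i(z;v_i),\ z-z^\star\Big\rangle\le\frac\lambda4\|z-w\|\,\|z-z^\star\|+\omega D. \tag{7}$$

*Proof.* If $z\in\{w,z^\star\}$, the claim follows from (3). Otherwise put

$$Y_i=-\frac{\langle H_i(z;v_i),z-z^\star\rangle}{\ell\|z-w\|\|z-z^\star\|}.$$

Then $Y_i=\langle a_i,v_i\rangle\langle b,v_i\rangle$ for fixed vectors $a_i,b$ of norm at most one. The even moments of a Rademacher sum are at most the corresponding Gaussian moments. Cauchy–Schwarz therefore gives $\mathbb E|Y_i|^k\le(2k-1)!!\le2^{k-1}k!$.

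We apply Bernstein's inequality [BLM13, Theorem 2.10]. If independent variables satisfy $\sum_i\mathbb E|Y_i|^k\le\frac{k!}2\sigma^2c^{k-2}$ for all $k\ge2$, then $\sum_i(Y_i-\mathbb EY_i)\le\sqrt{2\sigma^2t}+ct$ with probability at least $1-e^{-t}$. Taking $\sigma^2=4n$ and $c=2$ gives

$$\frac1n\sum_i(Y_i-\mathbb EY_i)\le\sqrt{\frac{8t}n}+\frac{2t}n\le\frac{5t}{\sqrt n}\le\frac\lambda{4\ell}.$$

Together with (3) and (4), this proves (7). ∎

### B.2 Proof of Theorem 4.2

The operator $F^s(z)=F(z)+\lambda(z-c_s)$ is continuous and $\lambda$-strongly monotone. So there is a unique $z_s^\star\in\mathcal U$ with $\langle F^s(z_s^\star),u-z_s^\star\rangle\ge0$ for all $u\in\mathcal U$. It satisfies

$$\langle F^s(z),z-z_s^\star\rangle\ge\lambda\|z-z_s^\star\|^2\qquad(z\in\mathcal U). \tag{8}$$

At every cut, the points $w,z_k,z_s^\star$ are determined before the directions are drawn. By Lemma B.2 and the choice of $t$, inequality (7) holds at all $SRK$ cuts with probability at least $1-\delta$. We work on this event.

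*One call to Cut.* Since $\rho\le D/2$, we have $\omega\le\tau B\le\lambda D$. Also $\|H_i(z_k;v)\|\le d\ell D$, so $\|g_k\|\le B$. Put $r_k=\|z_k-z_s^\star\|$ and $r=\|w-z_s^\star\|$. Then

$$\|z_k-w\|\,r_k\le r_k^2+rr_k\le\tfrac32r_k^2+\tfrac12r^2.$$

Combine (8), (7) and Lemma B.1 at $u=z_s^\star$:

$$\lambda\sum_k\xi_kr_k^2\le2\tau BD+\frac\lambda4\Big(\frac32\sum_k\xi_kr_k^2+\frac12r^2\Big).$$

As $2\tau BD=\lambda\rho^2/4$, the returned point $w^+$ satisfies

$$\|w^+-z_s^\star\|^2\le\sum_k\xi_kr_k^2\le\tfrac15r^2+\tfrac25\rho^2.$$

After $R$ calls, $\|c_{s+1}-z_s^\star\|^2\le5^{-R}D^2+\rho^2/2\le\rho^2$.

*The outer loop.* For $u\in\mathcal U$,

$$\begin{aligned}\langle F(z_s^\star),z_s^\star-u\rangle&\le\lambda\langle c_s-z_s^\star,z_s^\star-u\rangle\le\frac\lambda2\big(\|c_s-u\|^2-\|z_s^\star-u\|^2\big)\\&\le\frac\lambda2\big(\|c_s-u\|^2-\|c_{s+1}-u\|^2\big)+\lambda D\rho.\end{aligned}$$

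Sum over $s$, apply (2), and use the Lipschitz bound for $\mathrm{Gap}$:

$$\mathrm{Gap}(\tilde u)\le\frac{\lambda D^2}{2S}+(\lambda D+2G)\rho\le\epsilon.$$

*Counting epochs.* The algorithm uses $SR(d+K)$ epochs, and $S\le2+20t\kappa/\sqrt n$. The quantities $S$, $D/\rho$ and $B/(\lambda D)$ are all $O(te^\Lambda)$. Thus $\log S$, $R$ and $K/d$ are $O(\Lambda+\log t)$. The condition $SRKe^{-t}\le\delta$ therefore holds for some $t=O(\Lambda)$, which gives the stated bound.

For the alternative method, let $g_k=J\hat\nabla$, with the table built at $z_k$. Then $\|g_k-F(z_k)\|\le\omega$. By Lemma B.1 and (2), the gap is at most $\tau D(G+\omega)+\omega D$. Taking $\tau=\epsilon/(2GD+2\epsilon)$ and $\omega\le\epsilon/(4D)$ makes this at most $\epsilon$, in $dK=O(d^2\Lambda)$ epochs. ∎

## C Results for the Proof of Theorem 5.1

A standard complex Gaussian variable has $\mathbb E|a|^2=1$. A centered complex Gaussian vector $W$ is *circular* if $e^{\mathrm i\vartheta}W$ has the same law as $W$ for every real $\vartheta$. We write $\Gamma_k$ for a Gamma variable of shape $k$ and unit scale. The letters $C,C_0,C_1,\dots$ denote absolute constants.

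We use the following standard estimate [Ver18, Theorem 4.4.5]. An $a\times b$ standard real or complex Gaussian matrix has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$.

### C.1 Lemmas for Theorem 5.1

**Lemma C.1.** *Let $a_1,\dots,a_n$ be independent standard Gaussian vectors over $\mathbb K\in\{\mathbb R,\mathbb C\}$, and let $a=n^{-1/2}\sum_ia_i$. Make at most $q$ adaptive scalar $\mathbb K$-linear measurements, each of a single $a_i$. Let $\mathcal F$ be generated by the answers and the independent seed.*

*Then $a=\hat a+W$, where $\hat a$ is $\mathcal F$-measurable and $\mathbb E\|\hat a\|^2\le q/n$. Given $\mathcal F$, the vector $W$ is centered Gaussian with covariance at most $I$, and is circular if $\mathbb K=\mathbb C$.*

*Proof.* Let $P_i$ project onto the span of the measurement vectors applied to $a_i$. We claim that, given $\mathcal F$, the vectors $(I-P_i)a_i$ are independent standard Gaussians on the ranges of $I-P_i$. This follows by induction. A new measurement is fixed by the past, and it is either redundant or reveals one orthonormal coordinate of one of these vectors.

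So $a$ has conditional covariance $I-\frac1n\sum_iP_i$. The law of total variance gives $\mathbb E\|\hat a\|^2=\frac1n\mathbb E\sum_i\operatorname{rank}P_i\le q/n$. ∎

The next lemma is the core of the lower bound. If the posterior mean of a Gaussian matrix is small, then any subspace on which the matrix is known has little overlap with its kernel.

**Lemma C.2.** *Let $1\le r\le m$, and let $A$ be an $m\times(m+r)$ standard complex Gaussian matrix. Let $\Pi$ project onto $\ker A$. Suppose that $A=\hat A+W$, where $\hat A$ is $\mathcal F$-measurable and, given $\mathcal F$, $W$ is centered circular Gaussian with covariance at most $I$. Let $P$ be an $\mathcal F$-measurable orthogonal projection with $WP=0$.*

*If $\mathbb E\|\hat A\|_F^2\le\beta m^2$ with $0<\beta<1$, then*

$$\big(\mathbb E\|P\Pi\|_F\big)^2\le\frac{5r}{\log(1/\beta)}.$$

*Proof.* Put $Z=\operatorname{tr}(AA^*)^{-1}$. This is the sum, over the rows of $A$, of the inverse squared distance from that row to the span of the others. Each squared distance has law $\Gamma_{r+1}$. Using the arithmetic-harmonic mean inequality for the second bound, we get

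$$\mathbb EZ=m/r,\qquad\mathbb EZ^{-1}\le(r+1)/m. \tag{9}$$

By Gram–Schmidt, $\det AA^*$ is a product of variables with laws $\Gamma_{r+1},\dots,\Gamma_{r+m}$. Since $\mathbb E\log\Gamma_k\ge-\log\mathbb E\Gamma_k^{-1}=\log(k-1)$,

$$\mathbb E\log\det AA^*\ge\log m!\ge m\log(m/e). \tag{10}$$

For $\mu>0$, define

$$\phi(M)=\log\det(MM^*+\mu I),\qquad\psi(s)=\mathbb E\,\phi(\hat A+e^sW).$$

The function $\phi$ is smooth, with bounded first and second derivatives. Write $R_M=(MM^*+\mu I)^{-1}$. For a matrix $Y$ and $\zeta\in\mathbb C$, differentiation gives

$$\partial_\zeta\partial_{\bar\zeta}\,\phi(M+\zeta Y)\big|_{\zeta=0}=\operatorname{tr}\big[R_MY(I-M^*R_MM)Y^*\big]\ge0. \tag{11}$$

Thus $\zeta\mapsto\phi(\hat A+\zeta W)$ is subharmonic. Circular means of a subharmonic function are convex in the logarithm of the radius. Since $W$ is circular, $\psi$ is convex.

*A lower bound on $\psi'(0)$.* Let $s_0=\frac12\log\beta$. Then $\mathbb E\|\hat A+e^{s_0}W\|_F^2\le3\beta m^2$. The arithmetic-geometric mean inequality and Jensen's inequality give $\psi(s_0)\le m\log(\mu+3\beta m)$. By convexity, $\psi'(0)\ge(\psi(0)-\psi(s_0))/|s_0|$. With (10), this yields

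$$\liminf_{\mu\to0}\tfrac12\psi'(0)\ge m-\frac{m\log(3e)}{\log(1/\beta)}. \tag{12}$$

*An upper bound on $\psi'(0)$.* Let $W'$ be a conditionally independent copy of $W$. Gaussian integration by parts, conditionally on $\mathcal F$, gives

$$\psi'(0)=\mathbb E\,\mathrm d\phi(A)[W]=\mathbb E\,\mathrm d^2\phi(A)[W',W'].$$

Average this identity over $W'$ and $\mathrm iW'$. The Laplacian in $\zeta$ is $4\partial_\zeta\partial_{\bar\zeta}$, so (11) gives

$$\tfrac12\psi'(0)=\mathbb E\big\|R_A^{1/2}W'\Pi_\mu^{1/2}\big\|_F^2,\qquad\Pi_\mu:=I-A^*R_AA.$$

Given $\mathcal F$ and $A$, the matrix $W'=W'(I-P)$ is centered with covariance at most $I$. Hence

$$\tfrac12\psi'(0)\le\mathbb E\big[\operatorname{tr}R_A\cdot\operatorname{tr}((I-P)\Pi_\mu)\big].$$

The integrand is at most $2mZ$, and $\Pi_\mu\to\Pi$ as $\mu\to0$. Dominated convergence and (9) give

$$\limsup_{\mu\to0}\tfrac12\psi'(0)\le\mathbb E\big[Z(r-\|P\Pi\|_F^2)\big]=m-\mathbb E\big[Z\|P\Pi\|_F^2\big].$$

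Comparing with (12), we find $\mathbb E[Z\|P\Pi\|_F^2]\le m\log(3e)/\log(1/\beta)$. Finally, Cauchy–Schwarz and (9) give

$$\big(\mathbb E\|P\Pi\|_F\big)^2\le\mathbb E\big[Z\|P\Pi\|_F^2\big]\,\mathbb EZ^{-1}\le\frac{(r+1)\log(3e)}{\log(1/\beta)}\le\frac{5r}{\log(1/\beta)}.\qquad∎$$

Bilinear functions are not globally Lipschitz. The next lemma extends them so that Assumption 3.1 holds and a value is still determined by one linear measurement. We identify $\mathbb C^k$ with $\mathbb R^{2k}$.

**Lemma C.3.** *There are fixed maps $\varphi$ and $f$, with $\varphi(x)=x$ and $f(x)=0$ for $\|x\|\le1$, that have the following property. If $\|M\|,\|b\|\le B$, then*

$$\mathcal L_{M,b}(x,y)=\operatorname{Re}\big(\varphi(y)^*M\varphi(x)-b^*x\big)+C_0B\big(f(x)-f(y)\big)$$

*is convex-concave, $C_1B$-Lipschitz and $C_1B$-smooth on the whole space.*

*Proof.* Let $\varphi(x)=\varphi_0(\|x\|)x$, where $\varphi_0$ is smooth, equals $1$ on $[0,2]$, and equals $1/t$ for $t\ge3$. Then $\varphi$ and its derivative are bounded by absolute constants. Its second derivative vanishes for $\|x\|\le2$ and has norm at most $C\|x\|^{-2}$ elsewhere.

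Let $f(x)=f_0(\|x\|)$, where $f_0$ is smooth and convex, vanishes on $[0,1]$, and has $f_0''(t)=t^{-2}$ for $t\ge2$. Then $f_0'$ is bounded and $f_0'(2)>0$. The Hessian of $f$ has eigenvalues $f_0''(t)$ and $f_0'(t)/t$, where $t=\|x\|$. They are bounded, nonnegative, and at least $C^{-1}t^{-2}$ for $t\ge2$.

For large $C_0$, the Hessian of $\mathcal L_{M,b}$ in $x$ is therefore positive semidefinite, and its Hessian in $y$ is negative semidefinite. The full gradient and Hessian have norm $O(B)$. ∎

### C.2 Proof of Theorem 5.1

Let $\rho=D/\sqrt8$, $\chi=\ell D^2/(\sqrt{n\nu}\,\epsilon)$ and $B=C\sqrt{d\nu}$, with $C$ large. The random instances below may violate Assumption 3.1 with small probability. On those instances we still stop the algorithm after $Q$ queries, with a feasible output.

**Step 1: $Q=\Omega(nd)$.** Let $L_i(x,y)=-(G/B)\langle a_i,x\rangle$, with independent standard Gaussian $a_i\in\mathbb R^{d_x}$. Put $a=n^{-1/2}\sum_ia_i$. For $d\ge d_0$, with probability at least $0.98$ we have $\max_i\|a_i\|\le B$ and $\|a\|\ge\sqrt d/2$. On this event the instance is admissible.

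If the first block of the output is $\rho\hat x$, then

$$\Delta=\frac{G\rho}{B\sqrt n}\big(\|a\|-\langle a,\hat x\rangle\big).$$

For small $c$, success on the above event forces $\langle a,\hat x\rangle\ge\sqrt d/4$. This happens with probability at least $1/2$. Each query is one linear measurement of one $a_i$, so Lemma C.1 gives

$$d/32\le\mathbb E\langle a,\hat x\rangle^2\le Q/n+1.$$

Hence $Q\ge nd/64$ for $d\ge64$. This proves the theorem when $\chi$ is at most any fixed constant. From now on, $\chi$ exceeds a large absolute constant.

**Step 2: the bilinear instance.** Put

$$m=\lfloor d/12\rfloor,\qquad r=\lceil C_2d/\chi\rceil,\qquad\gamma=\tfrac1{10}\sqrt{r/m},$$

with $C_2$ chosen below. For large $\chi$ and $d$ we have $r\le m$. Embed $\mathbb C^{m+r}$ in $\mathbb R^{d_x}$ and $\mathbb C^m$ in $\mathbb R^{d_y}$. The losses ignore the remaining coordinates.

Draw independent standard complex Gaussian $A_i\in\mathbb C^{m\times(m+r)}$ and $b\in\mathbb C^{m+r}$. Define

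$$L_i(u)=\frac{\ell\rho^2}{C_1B}\,\mathcal L_{A_i,\ \gamma b/\sqrt n}(u/\rho).$$

Given $b$, a value of $L_i$ is determined by one complex-linear measurement of $A_i$.

Let $A=n^{-1/2}\sum_iA_i$, let $\Pi$ project onto $\ker A$, and put

$$x^\star=\Pi b/\|\Pi b\|,\qquad y^\star=\gamma(AA^*)^{-1}Ab.$$

Each of the following events has probability at least $0.99$.

- $\max_i\|A_i\|\le B$ and $\|b\|\le B$. By Lemma C.3 and $\ell\rho\le G$, the instance is then admissible.
- $\|y^\star\|\le1$. Indeed, $\mathbb E\|y^\star\|^2=\gamma^2m/r=0.01$ by (9).
- $\|\Pi b\|\ge\sqrt r/10$. Indeed, $\|\Pi b\|^2$ has law $\Gamma_r$. The claim is immediate for $r=1$, and for $r\ge2$ the Chernoff bound on the failure probability is $(e/100)^r$.

For $x,y$ in the unit balls, $L(\rho x,\rho y)$ is a positive multiple of $\operatorname{Re}(y^*Ax-\gamma b^*x)$. We have $Ax^\star=0$ and $A^*y^\star=\gamma(I-\Pi)b$. On the three events, $(\rho x^\star,\rho y^\star)$ is therefore a saddle point, and

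$$\Delta(\rho x,\rho y)=\frac{\ell\rho^2\gamma}{C_1B\sqrt n}\Big(\|\Pi b\|-\operatorname{Re}\,(\Pi b)^*x\Big).$$

Since $B\sqrt{nm}\le Cd\sqrt{n\nu}$, a large absolute $C_2$ ensures

$$\epsilon\le\frac{\ell\rho^2\,r}{200\,C_1B\sqrt{nm}}=\frac{\ell\rho^2\gamma}{C_1B\sqrt n}\cdot\frac{\sqrt r}{20}.$$

Write $\rho x$ for the part of the output in $\mathbb C^{m+r}$, so that $\|x\|\le1$. With probability at least $0.97\cdot\frac23>\frac12$,

$$\operatorname{Re}\,(\Pi b)^*x\ge\sqrt r/20. \tag{13}$$

**Step 3: repeated runs locate the kernel.** Run the algorithm $r$ times on the same matrices, with independent vectors $b_1,\dots,b_r$. We regard these vectors as part of the seed. Let $x_1,\dots,x_r$ be the normalized outputs, and let $P$ project onto their complex span.

Then measure every entry of every $A_ix_j$. In total we have made at most $rQ+nmr$ measurements. Lemma C.1 gives $A=\hat A+W$ with

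$$\mathbb E\|\hat A\|_F^2\le rQ/n+mr. \tag{14}$$

Since $AP$ is now known, $WP=0$.

In an orthonormal basis of $\ker A$, the matrix $\Pi[b_1,\dots,b_r]$ is an $r\times r$ standard Gaussian matrix. So the event $\mathcal E$ that its norm is at most $C_3\sqrt r$ has probability at least $0.9$. On $\mathcal E$,

$$\sum_j\|P\Pi b_j\|\le\sqrt r\,\big\|P\Pi[b_1,\dots,b_r]\big\|_F\le C_3r\|P\Pi\|_F.$$

If (13) holds for run $j$, then $\|P\Pi b_j\|\ge\sqrt r/20$. For each $j$, this and $\mathcal E$ occur together with probability at least $0.4$. Taking expectations gives

$$\mathbb E\|P\Pi\|_F\ge\frac{\sqrt r}{50C_3}.$$

Fix an absolute $\beta\in(0,1)$ with $5/\log(1/\beta)<(50C_3)^{-2}$. Lemma C.2 and (14) force $rQ/n+mr>\beta m^2$. If $\chi$ and $d$ exceed suitable absolute constants, then $r\le\beta m/2$. Therefore

$$Q\ge\frac{\beta\,nm^2}{2r}=\Omega\big(nd\min\{d,\chi\}\big).$$

Together with Step 1, this proves the theorem. ∎
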